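# The Price of Learning (Approximate) Group Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for approximately or partially equivariant models fix the set of symmetries before the data are seen. In practice this set is often learned, or emerges during training. We determine how many additional samples this costs. For every compact group, hypothesis class and data distribution, a model generalizes as if the approximate symmetries it turns out to have had been built in with a somewhat larger tolerance, up to an additive *price*.

For finite groups $G$, the worst-case price is $\Theta(\log^2|G|)$ when the equivariance error is measured in $L^p$ with $p\le2$, and $(\log|G|)^{\Theta(p)}$ when $2<p<\infty$. In the supremum norm it is $\lambda^{-1/k}$, up to a factor $\log^2|G|$, when the symmetries fill a fraction $\lambda$ of $G$ and the tolerance grows by a factor in $[2k+1,2k+3)$. Consequently, one learner attains the approximation-generalization trade-off of the best subset of $G$, with no doubling assumption. The price can be prohibitive: some Lipschitz targets on the sphere are learnable from a constant number of samples when their approximate symmetries are known, and need exponentially many otherwise.

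## 1 Introduction

Symmetry helps a learner by removing hypotheses from consideration. Since real tasks are rarely exactly symmetric, many methods let the data decide which transformations a model should respect, and how closely [6, 12, 17]. Unconstrained networks also acquire approximate equivariance in training, and the amount they acquire correlates with test accuracy [13].

Petrache and Trivedi [16] gave a framework for such models. They describe a model $f$ by the set $\mathsf{Stab}_\epsilon(f)$ of transformations that change it by at most $\epsilon$. They then bound generalization and approximation errors in terms of $\epsilon$ and the density $\lambda$ of this set. Their bounds require one set to be shared by the whole hypothesis class, so they do not apply when the symmetries depend on the sample. They also require a controlled doubling dimension, and they leave groups such as $S_d$ and $\mathbb Z_2^d$ open.

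We ask whether learned equivariance is worth as much as built-in equivariance. For exact symmetries of a finite group a union bound answers this, since there are at most $\exp(O(\log^2|G|))$ subgroups. An approximate stabilizer, however, can be any symmetric set containing the identity. A union bound over those costs about $|G|$ samples, which is enough to memorize an entire orbit.

Our contributions are the following.

- We prove a generalization bound, uniform over an arbitrary class, in terms of each model's own approximate stabilizer (Theorem 4.2). It rests on a compression theorem: every approximate stabilizer is contained in a set with a short description, whose elements are still approximate symmetries (Theorem 4.1).
- We show that the price has three regimes, determined by the norm of the equivariance error, and prove a lower bound in each (Theorem 5.1). In the supremum norm we find the exact exponent of $\lambda$ for every enlargement of the tolerance.
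- We obtain the rate of [16] for learned symmetries and without a doubling assumption (Corollary 4.3), and a learner that competes with every choice of symmetries (Theorem 6.1). Some dependence on density is necessary even for Lipschitz functions under $O(d)$ (Theorem 5.2).

## 2 Related Work

The benefit of a known exact symmetry is quantified in [7, 20, 22], among others. Known approximate symmetries are treated in [7, 16]. Tahmasebi and Weber [23] show that averaging over logarithmically many elements of a known group enforces approximate symmetry.

Guarantees for unknown symmetries concern exact subgroups. Christie and Aston [8] adapt to an unknown subgroup in nonparametric regression. Soleymani, Tahmasebi, Jaillet and Jegelka [21] recover an unknown subgroup of bounded index in polynomial time, and match the known-symmetry rate for finite-dimensional regression. Our results are statistical only, but they allow arbitrary classes and arbitrary sets of approximate symmetries. We know of no earlier bound on the price in this setting.

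The closest combinatorial result is due to Alon and Pham [2]. In abelian groups they find subsets of $A+A$ with short descriptions by thresholding a sparse approximation of a convolution. We use the same thresholding idea, but need two-sided containment in nonabelian groups. In place of their sampling of characters we use the matrix multiplicative weights argument from quantum state learning [1].

Several other ideas are borrowed. Ball growing, and the trade-off between stretch and size, are familiar from spanners and distance oracles [3, 24]. For $p>2$ we combine a Calderón–Zygmund type truncation, the doubling construction of Babai and Szemerédi [4], and the entropy method for random walks [5, 11]. Our estimate (A.4) is a relative of the localization of electrical flows [18]. The lower bounds use BCH codes [9] and, as in the subspace sketch problem [14], nearly orthogonal vectors.

## 3 Preliminaries

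### 3.1 Learning with a group action

**Learning problem.** Let $\mathcal F$ be a class of loss functions $f:\mathcal Z\to[0,1]$, and let $Z_1,\dots,Z_n$ be i.i.d. with law $\mathcal D$. Write $Pf$ for the risk and $P_nf$ for the empirical risk. For $\mathcal F'\subseteq\mathcal F$ put
$$\mathsf{AppErr}(\mathcal F')=\inf_{f\in\mathcal F'}Pf,\qquad \mathcal R(\mathcal F')=\mathbb E_\xi\sup_{f\in\mathcal F'}\frac1n\sum_{i=1}^n\xi_if(Z_i),$$
where the $\xi_i$ are independent uniform signs. For fixed $\mathcal F'$, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F'}|Pf-P_nf|\le2\mathcal R(\mathcal F')+3\sqrt{\frac{\log(4/\delta)}{2n}}.\tag{3.1}$$
This is [15, Thm. 3.3] applied to the functions $f$ and $1-f$. We assume that all suprema are measurable. The letter $C$ and the symbol $\lesssim$ refer to universal constants.

**Group actions.** A compact metrizable group $G$, with Haar probability measure $\mu$, acts measurably on $\mathcal Z$. We set $(gf)(z)=f(g^{-1}z)$.

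### 3.2 Built-in and learned equivariance

**Equivariance error.** Fix $p\in[1,\infty]$ and define
$$\mathsf{ee}(f,g)=\|gf-f\|_p.$$
For $p=\infty$ this is the supremum norm, as in [16]. For $p<\infty$ it is the norm of $L^p(\pi)$, where $\pi$ is a fixed $G$-invariant probability measure, for instance the augmented data distribution. In every case,
$$\mathsf{ee}(f,e)=0,\quad\mathsf{ee}(f,g^{-1})=\mathsf{ee}(f,g),\quad\mathsf{ee}(f,gh)\le\mathsf{ee}(f,g)+\mathsf{ee}(f,h).\tag{3.2}$$

**Stabilizers and constrained classes.** For $\epsilon>0$ and $S\subseteq G$, let
$$\mathsf{Stab}_\epsilon(f)=\{g:\mathsf{ee}(f,g)\le\epsilon\},\qquad\mathsf{Dens}_f(\epsilon)=\mu(\mathsf{Stab}_\epsilon(f)),$$
$$\mathcal F(S,\epsilon)=\{f\in\mathcal F:S\subseteq\mathsf{Stab}_\epsilon(f)\}.$$
Thus $\mathcal F(S,\epsilon)$ is the class obtained by building in the symmetries $S$ with tolerance $\epsilon$.

**The size of $G$.** Fix $\epsilon>0$ and $\eta\in(0,1]$, and put $\kappa=\eta/15$. Take a partition of $G$ into $M$ Borel *cells* such that $\mathsf{ee}(f,xy^{-1})\le\kappa\epsilon$ for all $f\in\mathcal F$ and all $x,y$ in a common cell. Set
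$$\Lambda=\log(2M+1).$$
For finite $G$ the singletons always qualify. Hence $\Lambda\lesssim d$ for $\mathbb Z_2^d$ and $\Lambda\lesssim d\log d$ for $S_d$. If $G\subseteq O(d)$ acts linearly on the unit ball and $\mathcal F$ consists of $L$-Lipschitz functions, a volume bound gives $M\le(1+4L/(\kappa\epsilon))^{d^2}$.

## 4 PAC bounds for learned equivariance

We define a *stretch* $\alpha$ and a price as follows. In case (c), $k\ge1$ is any integer.

| Case | Error norm | Stretch $\alpha$ | $\mathsf{Price}(f)$ |
|---|---|---|---|
| (a) | $1\le p\le2$ | $1+\eta$ | $C\Lambda^2/\eta^2$ |
| (b) | $2<p<\infty$ | $1+\eta$ | $(2\Lambda/\eta)^{Cp}$ |
| (c) | $p=\infty$ | $(2k+1)(1+\eta)$ | $C\Lambda^2\big(\mathsf{Dens}_f(\alpha\epsilon)/\mathsf{Dens}_f(\epsilon)\big)^{1/k}$ |

For finite $G$ with singleton cells, we may take $\alpha=2k+1$ in (c). If $\mathsf{Dens}_f(\epsilon)\ge\lambda$, the price in (c) is at most $C\Lambda^2\lambda^{-1/k}$.

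**Theorem 4.1** (Compression of approximate stabilizers). *In each case there is a probability distribution $w$ on unions of cells with the following property. For every $f\in\mathcal F$ there is a set $T$ such that*
$$\mathsf{Stab}_\epsilon(f)\subseteq T\subseteq\mathsf{Stab}_{\alpha\epsilon}(f),\qquad\log\frac1{w(T)}\le\mathsf{Price}(f).$$
*The distribution depends only on $G$, the cells, $p$, $\eta$ and $k$.*

For finite $G$, one distribution therefore serves every action, every class and every tolerance. This gives our main generalization bound.

**Theorem 4.2.** *For every $\mathcal D$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$|Pf-P_nf|\le2\mathcal R\big(\mathcal F(\mathsf{Stab}_\epsilon(f),\alpha\epsilon)\big)+3\sqrt{\frac{\mathsf{Price}(f)+\log(4/\delta)}{2n}}.$$

The first term is what (3.1) would give had the symmetries of $f$ been built in with tolerance $\alpha\epsilon$. How $f$ was trained is irrelevant. All proofs are in the Appendix.

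The stretch is often harmless. Suppose $\mathcal F$ is convex and contains an invariant function $f_0$. Then $h\mapsto f_0+(h-f_0)/\alpha$ maps $\mathcal F(S,\alpha\epsilon)$ into $\mathcal F(S,\epsilon)$, so
$$\mathcal R(\mathcal F(S,\alpha\epsilon))\le\alpha\,\mathcal R(\mathcal F(S,\epsilon)).\tag{4.1}$$

### 4.1 Lipschitz classes without a doubling assumption

Suppose $\mathcal Z$ is a metric space on which $G$ acts by isometries. Let $N_t$ be the least number of $G$-orbits such that every point of $\mathcal Z$ is within $2^{-t}$ of a point on one of them.

**Corollary 4.3.** *Let $p=\infty$, and let $\mathcal F$ consist of $1$-Lipschitz functions. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies, with $\lambda=\mathsf{Dens}_f(\epsilon)$,*
$$|Pf-P_nf|\lesssim\epsilon+\inf_{J\ge0}\Big(2^{-J}+\sum_{t=0}^J2^{-t}\sqrt{\frac{N_t}{\lambda n}}\Big)+\sqrt{\frac{\Lambda^4+\log(4/\delta)}n}.$$

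If $N_t=O(2^{td_0})$ with $d_0>2$, the first two terms give the rate $\epsilon+(\lambda n)^{-1/d_0}$ of [16, Thm. 4.4]. Here the stabilizer may depend on the sample, the action need not be free, and no constant depends on a doubling dimension.

## 5 Lower bounds on the price

In this section the models are predictors $h:\mathcal X\to[0,1]$ with loss $f(x,y)=|h(x)-y|$. The group acts trivially on the labels $y\in[0,1]$. For $p<\infty$, the set $\mathcal X$ is finite and $\pi$ is uniform on $\mathcal X\times\{0\}$. Then $\mathsf{ee}(f,g)=\|gh-h\|_p$, and we identify $f$ with $h$.

Call a class **$(\epsilon,\alpha,m)$-hard** if both of the following hold.

1. For every $h\in\mathcal F$ we have $\mathcal F(\mathsf{Stab}_\epsilon(h),\alpha\epsilon)=\{h\}$.
2. For some input distribution, every learner given at most $m/2$ noiseless samples has expected risk at least $1/6$ on some target in $\mathcal F$.

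By the first condition, the Rademacher term in Theorem 4.2 vanishes. Applying that theorem to an empirical risk minimizer, the second condition forces a price of order at least $m$, for large $m$.

**Theorem 5.1.** *Let $\alpha\ge1$.*

*(a) For every $p$ and $d$, the group $G=\mathbb Z_2^{2d}$ has, for some $\epsilon$, an $(\epsilon,\alpha,m)$-hard class with $m=\frac14\log_2^2|G|$.*

*(b) For $2<p<\infty$ and $d\to\infty$, the group $G=\mathbb Z_{2d}^{\,d}$ has, for some $\epsilon$, an $(\epsilon,\alpha,m)$-hard class with $m=(\log|G|)^{p/2-o(1)}$.*

*(c) Let $p=\infty$, let $k\ge0$ be an integer with $\alpha<2k+3$, and let $q\ge2$ be a power of two. Put $\epsilon=1/(2k+3)$ and $\lambda=q^{-k}/4$. The elementary abelian group of order $2q^{k+1}$ has an $(\epsilon,\alpha,q/2)$-hard class whose members all satisfy $\mathsf{Dens}_h(\epsilon)\ge\lambda$.*

For $k\ge1$ we have $q/2\ge\lambda^{-1/k}/8$ and $\log|G|\lesssim\log(1/\lambda)$. So for every $\alpha\ge3$, the worst-case price over finite groups in the supremum norm is
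$$\lambda^{-1/\lfloor(\alpha-1)/2\rfloor},$$
up to a factor $O(\log^2|G|)$. The case $k=0$ shows that stretch $3$ is a threshold. Below it the price is of order $|G|$, even when $\lambda=1/4$.

The classes above are artificial. The same obstruction occurs for the standard action of $O(d)$.

**Theorem 5.2.** *Let $p=\infty$. For each $\epsilon\in(0,1)$ there are $N,c>0$ such that, for all large $d$, some class of $1$-Lipschitz functions $h:S^{d-1}\to[0,1]$ has the following properties.*

1. *For each $h$, the sphere is covered by $N$ sets of the form $\mathsf{Stab}_\epsilon(h)\cdot x$. A learner given the stabilizer of the target has expected risk at most $2\epsilon+N/n$ under every input distribution.*
2. *Under one fixed input distribution, every learner given only $n\le e^{cd}$ noiseless samples has expected risk at least $1/6$ on some target.*

The functions in the proof fit arbitrary binary labels on exponentially many points. An approximate stabilizer with few orbits therefore does not by itself certify generalization. By Corollary 4.3, a dense one does.

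## 6 Discussion: Learning the optimal equivariance

The trade-off in [16] singles out an optimal amount of symmetry, which depends on the unknown data distribution. Theorem 4.2 lets a learner compete with it.

Fix a finite set $\mathcal E$ of tolerances, each with its own cells. Let $\mathsf{Price}(\epsilon,\lambda)$ be the entry of the table, replaced by $C\Lambda^2\lambda^{-1/k}$ in case (c). Define
$$\mathsf{pen}(S,\epsilon)=2\mathcal R(\mathcal F(S,\alpha\epsilon))+3\sqrt{\frac{\mathsf{Price}(\epsilon,\mu(S))+\log(4|\mathcal E|/\delta)}{2n}}.$$
Let $\hat f$ minimize $P_nf+\min_{\epsilon\in\mathcal E}\mathsf{pen}(\mathsf{Stab}_\epsilon(f),\epsilon)$ to within $1/n$. For $p<\infty$ this uses knowledge of $\pi$.

**Theorem 6.1.** *For every $\mathcal D$, with probability at least $1-\delta$,*
$$P\hat f\le\inf_{\epsilon\in\mathcal E,\ S\subseteq G\text{ Borel}}\Big[\mathsf{AppErr}(\mathcal F(S,\epsilon))+2\,\mathsf{pen}(S,\epsilon)\Big]+\frac1n.$$

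The data need not have any symmetry. Under (4.1), the learner matches the best built-in choice, up to a constant factor in the complexity term and the additive price.

The results also bear on the choice of norm. With an average error, the price is polylogarithmic for every finite group. With a worst-case error it can be a power of the group order.

## 7 Concluding Remarks

We have shown that learned approximate equivariance is as valuable as built-in equivariance, up to a price governed by the error norm. Some questions remain.

- (*The exponent for $p>2$*) Our bounds determine the exponent of $\log|G|$ only up to a universal constant factor.
- (*Particular groups*) Theorem 5.1 is a worst-case statement. The price for a given group and class may be smaller.
- (*Computation*) We make no claim that the learner of Section 6 is efficient.
- (*Non-invariant measures*) For $p<\infty$, our proofs need the error to be measured under an invariant $\pi$.

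## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. NeurIPS, 2018.

[2] N. Alon, H. T. Pham. Random Cayley graphs and random sumsets. arXiv:2509.02561.

[3] B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.

[4] L. Babai, E. Szemerédi. On the complexity of matrix group problems I. FOCS, 1984.

[5] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. Ann. Probab., 2015.

[6] G. Benton, M. Finzi, P. Izmailov, A. G. Wilson. Learning invariances in neural networks from training data. NeurIPS, 2020.

[7] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.

[8] L. G. Christie, J. A. D. Aston. Symmetry: a general structure in nonparametric regression. Preprint, 2024.

[9] R. C. Bose, D. K. Ray-Chaudhuri. On a class of error correcting binary group codes. Information and Control, 1960.

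[10] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[11] A. Erschler, A. Karlsson. Homomorphisms to $\mathbb R$ constructed from random walks. Ann. Inst. Fourier, 2010.

[12] M. Finzi, G. Benton, A. G. Wilson. Residual pathway priors for soft equivariance constraints. NeurIPS, 2021.

[13] N. Gruver, M. Finzi, M. Goldblum, A. G. Wilson. The Lie derivative for measuring learned equivariance. ICLR, 2023.

[14] Y. Li, R. Wang, D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA, 2020.

[15] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[16] M. Petrache, S. Trivedi. Approximation-generalization trade-offs under (approximate) group equivariance. NeurIPS, 2023.

[17] D. W. Romero, S. Lohit. Learning partial equivariances from data. NeurIPS, 2022.

[18] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.

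[19] I. J. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.

[20] J. Sokolić, R. Giryes, G. Sapiro, M. Rodrigues. Generalization error of invariant classifiers. AISTATS, 2017.

[21] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. COLT, 2026. arXiv:2609.07031.

[22] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. NeurIPS, 2023.

[23] B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. ICLR, 2026. arXiv:2512.11855.

[24] M. Thorup, U. Zwick. Approximate distance oracles. J. ACM, 2005.

## A Proofs

### A.1 Proof of Theorem 4.1

Choose representatives $g_1,\dots,g_M$ of the cells, and let $[x]$ be the representative of the cell containing $x$. Fix $f$, and put
$$\ell(g)=\mathsf{ee}(f,g)/\epsilon,\qquad S=\{\ell\le1\}=\mathsf{Stab}_\epsilon(f).$$
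Since $[gx][x]^{-1}=([gx](gx)^{-1})\,g\,(x[x]^{-1})$, property (3.2) gives
$$|\ell([x])-\ell(x)|\le\kappa,\qquad|\ell([gx][x]^{-1})-\ell(g)|\le2\kappa.\tag{A.1}$$
Also $\mu(S)\ge1/M$, because $S$ contains a right translate of every cell.

#### A.1.1 Compressing matrix coefficients

**Lemma A.1.** *For $\theta\in(0,1]$ there is a list $\Psi_\theta$ of at most $\exp(4\Lambda^2/\theta^2)$ real functions on the representatives with the following property. Let $u,v$ be functions from $G$ to a Euclidean space, constant on cells and of norm one in $L^2(\mu)$. Then some member of $\Psi_\theta$ is within $\theta$, at every representative, of*
$$\psi(g)=\int\langle u(gx),v(x)\rangle\,d\mu(x).$$

*Proof.* We follow the potential argument of [1]. Let $V\subseteq L^2(\mu)$ be the space of real functions constant on cells. Define symmetric operators $E_i$ on $V\oplus V$ by
$$\langle E_i(a,b),(a,b)\rangle=2\int a(g_ix)b(x)\,d\mu(x).$$
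They have norm at most one. Let $u_j,v_j$ be the coordinates of $u,v$, and put $\varrho_*=\frac12\sum_j(u_j,v_j)(u_j,v_j)^\top$. This operator is positive semidefinite with trace one, and $\operatorname{tr}(\varrho_*E_i)=\psi(g_i)$.

Start from $H=0$, and write $\varrho=e^H/\operatorname{tr}e^H$. While some index $i$ and sign $s$ satisfy $s\operatorname{tr}((\varrho_*-\varrho)E_i)>\theta$, add $Y=\theta sE_i/2$ to $H$.

The potential $\Phi=\log\operatorname{tr}e^H-\operatorname{tr}(\varrho_*H)$ is nonnegative and is initially at most $\Lambda$. The Golden–Thompson inequality [10] states that $\operatorname{tr}e^{H+Y}\le\operatorname{tr}(e^He^Y)$. Together with $e^Y\preceq I+Y+Y^2$, it shows that a step changes $\Phi$ by at most
$$\operatorname{tr}((\varrho-\varrho_*)Y)+\theta^2/4\le-\theta^2/4.$$
So there are at most $4\Lambda/\theta^2$ steps.

The final function $g_i\mapsto\operatorname{tr}(\varrho E_i)$ is within $\theta$ of $\psi$. It is determined by the sequence of pairs $(i,s)$, and there are at most $(2M+1)^{4\Lambda/\theta^2}$ such sequences. ∎

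Say that $q:G\to[0,\infty)$ has *negative type* if $q(xy^{-1})=\|b(x)-b(y)\|^2$ for some map $b$ into a Hilbert space. For a function $\varphi$ on $G$, write
$$\overline\varphi(g)=\int\varphi([gx][x]^{-1})\,d\mu(x).$$

**Lemma A.2.** *If $q$ has negative type, some member of $\Psi_\theta$ is within $\theta$ of $\overline{e^{-q}}$ at every representative.*

*Proof.* The Gaussian kernel on a Hilbert space is positive semidefinite [19]. So there are unit vectors $b_i$ with $\langle b_i,b_j\rangle=\exp(-q(g_ig_j^{-1}))$. Apply Lemma A.1 with $u=v$ equal to $b_i$ on the $i$-th cell. ∎

On the real line, $|s-t|^p$ is a squared Hilbert distance for $1\le p\le2$ [19]. So is
$$\min(|s-t|,\tau)=\tfrac12\|1_{[s,s+\tau]}-1_{[t,t+\tau]}\|_{L^2(\mathbb R)}^2.$$
By invariance of $\pi$, the function $xy^{-1}u-u$ has the same law as $z\mapsto u(yz)-u(xz)$. Hence, for bounded $u:\mathcal Z\to\mathbb R$, the functions
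$$g\mapsto\int|gu-u|^p\,d\pi\quad(1\le p\le2),\qquad g\mapsto\int\min(|gu-u|,\tau)\,d\pi\tag{A.2}$$
have negative type. So does any finite-valued nonnegative mixture of them.

#### A.1.2 Case (a)

Put $\phi(t)=e^{-t^p}$, $\psi=\overline{\phi\circ\ell}$ and $\theta=\kappa e^{-4}$. By (A.2) and Lemma A.2, some $\hat\psi\in\Psi_\theta$ is within $\theta$ of $\psi$ on the representatives. Let $T$ be the union of the cells whose representative satisfies $\hat\psi\ge\phi(1+3\kappa)-\theta$.

If the cell of $g_i$ meets $S$, then (A.1) gives $\psi(g_i)\ge\phi(1+3\kappa)$. Thus $S\subseteq T$.

If $\ell(g_i)>1+9\kappa$, then
$$\psi(g_i)\le\phi(1+7\kappa)\le\phi(1+3\kappa)-4\theta,$$
because $\phi'\le-e^{-4}$ on $[1,2]$. That cell is excluded, so $\ell\le1+10\kappa\le1+\eta$ on $T$.

The set $T$ is determined by $\hat\psi$. Take $w$ uniform on the sets obtained from $\Psi_\theta$. ∎

#### A.1.3 Case (c)

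This argument uses only (3.2), so it is valid for every $p$.

For $b\ge0$ put $\theta_b=2^{-b/2}/3$. Each $\hat\psi\in\Psi_{\theta_b}$ defines the union of the cells whose representative satisfies $\hat\psi\ge2\theta_b$. Let $\mathcal T_b$ be the family of these unions, so that $\log|\mathcal T_b|\le36\cdot2^b\Lambda^2$. Let $w$ choose $b$ with probability $2^{-b-1}$, and then a uniform member of $\mathcal T_b$.

Let $A_1$ be the union of the cells meeting $S$, and let $A_{j+1}$ be the union of the cells meeting $A_1A_j$. By induction,
$$\ell\le j(1+2\kappa)-\kappa\quad\text{on }A_j.$$
In particular $A_{k+1}\subseteq\mathsf{Stab}_{\alpha\epsilon}(f)$. So some $j\le k$ satisfies
$$\frac{\mu(A_{j+1})}{\mu(A_j)}\le K:=\Big(\frac{\mathsf{Dens}_f(\alpha\epsilon)}{\mathsf{Dens}_f(\epsilon)}\Big)^{1/k}.$$
Take any $b$ with $2^b\ge K$. Apply Lemma A.1, with accuracy $\theta_b$, to the normalized indicators of $A_{j+1}$ and $A_j$. The coefficient is
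$$\psi(g)=\frac{\mu(gA_j\cap A_{j+1})}{\sqrt{\mu(A_j)\mu(A_{j+1})}}.$$
Let $T\in\mathcal T_b$ be the set defined by its approximant.

For $g\in A_1$ we have $gA_j\subseteq A_{j+1}$, and hence $\psi(g)\ge K^{-1/2}\ge3\theta_b$. Thus $S\subseteq A_1\subseteq T$.

Conversely, a representative in $T$ has $\psi\ge\theta_b>0$, so it lies in $A_{j+1}A_j^{-1}$. Therefore
$$\ell\le(2k+1)(1+2\kappa)\le\alpha\quad\text{on }T.$$
The choice $b=\lceil\log_2K\rceil$ gives $\log(1/w(T))\lesssim K\Lambda^2$. For singleton cells, the same argument works with $\kappa=0$. ∎

#### A.1.4 Case (b)

Now $\ell^p$ need not have negative type. We approximate it, on a large ball, by a difference of two functions of negative type whose size is polynomial in $\Lambda$.

Rescale $f$ so that $\ell(g)=\|gf-f\|_p$. Signed measures on $G$ act on functions by $\rho u=\int gu\,d\rho(g)$. The operator norm of $\rho$, on each $L^r(\pi)$ and in the supremum norm, is at most its total variation norm $\|\rho\|$. Products of measures are convolutions, and a group element stands for its point mass.

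**Step 1: localization.** Apply Section A.1.3 with $k=\lceil\Lambda\rceil$. Since $K\le M^{1/k}\le4$, we obtain $T_0\in\mathcal T_2$ with $S\subseteq T_0\subseteq\{\ell\le6\Lambda\}$. Put $W=\{\ell\le7\Lambda\}$. By (A.1), $[gx][x]^{-1}\in W$ for all $g\in T_0$ and $x\in G$.

Start with $\Omega=S$. While some $g\in W$ has $\mu(g\Omega\cap\Omega)<\mu(\Omega)/2$, replace $\Omega$ by $\Omega\cup g\Omega$. Each step multiplies the measure by at least $3/2$, so there are at most $2.5\Lambda$ steps. At the end,
$$\ell\le L:=19\Lambda^2\ \text{ on }\Omega,\qquad\mu(g\Omega\cap\Omega)\ge\mu(\Omega)/2\ \text{ for all }g\in W.$$

**Step 2: an entropy estimate.** Let $\nu$ be the average of the uniform distributions on $\Omega$ and $\Omega^{-1}$. Write $\mathbb E_c$ for expectation over $c\sim\nu$, and set
$$d_t=\mathbb E_c\|(c-\nu)\nu^t\|.$$
For $t\ge1$, let $H_t=\mathrm{KL}(\nu^t\|\mu)$. Then $H_t\ge0$ and $H_1\le\log M$. Since $\nu^{t+1}=\mathbb E_c\,c\nu^t$,
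$$\mathbb E_c\,\mathrm{KL}(c\nu^t\|\nu^{t+1})=H_t-H_{t+1}.$$
Pinsker's inequality gives $d_t^2\le2(H_t-H_{t+1})$. As $d_0\le2$, we get $\sum_{t\ge0}d_t^2\le6\Lambda$.

For $g\in W$, average the identity
$$(g-1)\nu^{t+1}=g(\nu-c)\nu^t+(gc-\nu)\nu^t$$
over $c$ uniform in $\Omega\cap g^{-1}\Omega$. The laws of $c$ and of $gc$ are both at most $4\nu$. Hence
$$\|(g-1)\nu^{t+1}\|\le8d_t\qquad(g\in W).\tag{A.3}$$

**Step 3: a reproducing formula.** Since $f$ is bounded and $d_t\to0$, by (A.3) we can choose $J$ so that $f'=f-\nu^{2J}f$ satisfies
$$|\ell'(g)-\ell(g)|\le\kappa\ \text{ on }W,\qquad\text{where }\ell'(g)=\|gf'-f'\|_p.$$
The identity $1-\nu^2=\mathbb E_c(c^{-1}-\nu)(c-\nu)$ gives
$$f'=\mathbb E_c\,\Gamma_c\,\omega_c,\qquad\Gamma_c=\sum_{t=0}^{J-1}\nu^{2t}(c^{-1}-\nu),\qquad\omega_c=(c-\nu)f.$$
Here $\|\omega_c\|_p\le2L$ for $\nu$-almost every $c$.

Because $\nu$ is symmetric, $\|\nu^t(c^{-1}-\nu)\|=\|(c-\nu)\nu^t\|$. Splitting $\nu^{2t}=\nu^t\nu^t$ and using (A.3), we find for $g\in W$ that
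$$\mathbb E_c\|(g-1)\Gamma_c\|\le2d_0+8\sum_{t\ge1}d_{t-1}d_t\le a:=52\Lambda.\tag{A.4}$$
This bound does not depend on $J$.

**Step 4: truncation.** For $\tau>0$ define
$$u_\tau=\mathbb E_c\,\Gamma_c\big(\omega_c\,1_{\{|\omega_c|>\kappa\tau/a\}}\big).$$
These functions are uniformly bounded and vanish for large $\tau$. By (A.4),
$$|(g-1)(f'-u_\tau)|\le\kappa\tau\quad\text{pointwise, for }g\in W.\tag{A.5}$$
Set
$$Q_+(g)=p(p-1)\int_0^\infty\tau^{p-2}\int|gu_\tau-u_\tau|\,d\pi\,d\tau,$$
$$Q_-(g)=p(p-1)\int_0^\infty\tau^{p-2}\int\min(|gu_\tau-u_\tau|,\tau)\,d\pi\,d\tau.$$
Both are finite on $G$, and both have negative type by (A.2). For $g\in W$, Fubini's theorem and (A.4) give
$$0\le Q_-(g)\le Q_+(g)\le p\Big(\frac a\kappa\Big)^{p-1}\mathbb E_c\Big[\|(g-1)\Gamma_c\|\,\|\omega_c\|_p^p\Big]\le B:=p\Big(\frac{2aL}\kappa\Big)^p.$$

The inner integrand of $Q=Q_+-Q_-$ is $(|gu_\tau-u_\tau|-\tau)_+$. Write $y=|gf'-f'|$. By (A.5), this integrand lies between $(y-(1+\kappa)\tau)_+$ and $(y-(1-\kappa)\tau)_+$. For $s>0$,
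$$p(p-1)\int_0^\infty\tau^{p-2}(y-s\tau)_+\,d\tau=s^{1-p}y^p.$$
We conclude that
$$\Big(\frac{\ell'}{1+\kappa}\Big)^p\le Q\le\Big(\frac{\ell'}{1-\kappa}\Big)^p\quad\text{on }W.\tag{A.6}$$

**Step 5: compression.** Put $B'=2B^2/\kappa$ and $\theta=\kappa/(4B')$. On $W$,
$$\big|B'(1-e^{-Q_\pm/B'})-Q_\pm\big|\le\frac{B^2}{2B'}=\frac\kappa4.$$
Apply Lemma A.2 to $Q_\pm/B'$ to get $\hat\psi_\pm\in\Psi_\theta$. By Step 1, $\hat Q=B'(\hat\psi_--\hat\psi_+)$ is within $\kappa$ of $\overline Q$ at every representative in $T_0$. Let $T$ be the union of the cells of $T_0$ whose representative satisfies
$$\hat Q\le(1+6\kappa)^p+\kappa.$$

If the cell of $g_i$ meets $S$, then (A.1) and (A.6) give
$$\overline Q(g_i)\le\Big(\frac{1+4\kappa}{1-\kappa}\Big)^p\le(1+6\kappa)^p.$$
If $g_i\in T_0$ and $\ell(g_i)>1+14\kappa$, they give
$$\overline Q(g_i)\ge\Big(\frac{1+11\kappa}{1+\kappa}\Big)^p\ge(1+9\kappa)^p\ge(1+6\kappa)^p+6\kappa.$$
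Hence $S\subseteq T\subseteq\{\ell\le1+15\kappa\}$, and $15\kappa=\eta$.

The set $T$ is determined by $(T_0,\hat\psi_+,\hat\psi_-)$. The logarithm of the number of such triples is at most $144\Lambda^2+8\Lambda^2/\theta^2\le(2\Lambda/\eta)^{Cp}$. Take $w$ uniform on the resulting sets. ∎

### A.2 Proofs of Theorem 4.2, Corollary 4.3 and Theorem 6.1

*Proof of Theorem 4.2.* Apply (3.1) to each nonempty class $\mathcal F(T,\alpha\epsilon)$ with $w(T)>0$, with failure probability $\delta w(T)$. These bounds hold together with probability at least $1-\delta$. Given $f$, take $T$ from Theorem 4.1. Its two inclusions imply
$$f\in\mathcal F(T,\alpha\epsilon)\subseteq\mathcal F(\mathsf{Stab}_\epsilon(f),\alpha\epsilon).$$
The claim follows because $\mathcal R$ is monotone. ∎

*Proof of Corollary 4.3.* Use Theorem 4.2 with $k=2$. Then $\alpha\le10$, and
$$\mathsf{Price}(f)\lesssim\Lambda^2\lambda^{-1/2}\le\Lambda^4+1/\lambda.$$
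The contribution of $1/\lambda$ is absorbed by the summand $t=0$. It remains to bound $\mathcal R(\mathcal F(S,\alpha\epsilon))$ for $S=\mathsf{Stab}_\epsilon(f)$.

Choose a maximal family of disjoint sets $Sx_j$. It has at most $1/\lambda$ members, and $G=\bigcup_jS^2x_j$. Choose points $z_{t,i}$ on the $N_t$ orbits of level $t$. Since $G$ acts by isometries, we can do this inductively so that each point of level $t\ge1$ is within $2^{1-t}$ of a *parent* of level $t-1$.

Every $z$ is within $2^{-J}$ of some $ss'x_jz_{J,i}$ with $s,s'\in S$. So every $h\in\mathcal F(S,\alpha\epsilon)$ satisfies
$$|h(z)-h(x_jz_{J,i})|\le2^{-J}+2\alpha\epsilon.$$
Telescope $h(x_jz_{J,i})$ along the chain of parents. The term of level $t$ is bounded by $2^{1-t}$. As a function of $z$, it is constant on the parts of a partition that does not depend on $h$ and has at most $N_t/\lambda$ parts.

If these parts contain $n_1,n_2,\dots$ sample points, level $t$ contributes to $\mathcal R$ at most
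$$\frac{2^{1-t}}n\sum_r\sqrt{n_r}\le2^{1-t}\sqrt{\frac{N_t}{\lambda n}}.$$
Summing over $t$ finishes the proof. ∎

*Proof of Theorem 6.1.* Apply Theorem 4.2 to each $\epsilon\in\mathcal E$, with failure probability $\delta/|\mathcal E|$. By the choice of $\hat f$, for all $f$ and $\epsilon$,
$$P\hat f\le P_nf+\mathsf{pen}(\mathsf{Stab}_\epsilon(f),\epsilon)+\tfrac1n\le Pf+2\,\mathsf{pen}(\mathsf{Stab}_\epsilon(f),\epsilon)+\tfrac1n.$$
If $f\in\mathcal F(S,\epsilon)$, then $S\subseteq\mathsf{Stab}_\epsilon(f)$, so the last penalty is at most $\mathsf{pen}(S,\epsilon)$. Take the infimum. ∎

### A.3 Proofs of results from Section 5

We use two elementary facts.

**(F1)** Let $h_\sigma$, for $\sigma\in\{0,1\}^m$, be predictors. Suppose there are points $x_1,\dots,x_m$ such that $h_\sigma(x_j)$ depends only on $\sigma_j$, and its two values differ by at least $2/3$. Then the second hardness condition holds.

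Indeed, take $\sigma$ uniform and the inputs uniform on these points. With $n\le m/2$ samples, the test point is unseen with probability at least $1/2$. On that event the expected error is at least $1/3$.

**(F2)** For $m\ge2$ there are $m$ vectors in $\{\pm1\}^d$ whose pairwise inner products are at most $2\sqrt{d\log m}$ in absolute value.

Indeed, for random vectors each pair fails with probability at most $2/m^2$, by Hoeffding's inequality.

#### A.3.1 Proof of Theorem 5.1

**(a)** Let $G=\mathbb F_2^d\times\mathbb F_2^d$ act on $\mathcal X=\{1,\dots,d\}\times G$ by translating the second factor. For a matrix $A\in\mathbb F_2^{d\times d}$, put
$$h_A(i,x,y)=(Ax+y)_i\in\{0,1\}.$$
This function is invariant under every $(u,Au)$. If $A'\ne A$, one of these elements flips $h_{A'}$ on a whole fibre $\{i\}\times G$, giving error at least $1/d$. So the first condition holds for $\epsilon<1/(\alpha d)$. For the second, apply (F1) to the $d^2$ points $(i,e_j,0)$.

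**(b)** Let $m=\lfloor(d/\log^2d)^{p/2}\rfloor$. By (F2), choose a set $\mathcal C=\{c_j^0,c_j^1:j\le m\}$ of $2m$ sign vectors whose pairwise inner products are at most $\epsilon d$ in absolute value, where
$$\epsilon=2\sqrt{\log(2m)/d}\le2\sqrt{p\log d/d}.$$
Let $G=\mathbb Z_{2d}^{\,d}$ act on $\mathcal X=\mathcal C\times\mathbb Z_{2d}$ by $g(c,t)=(c,t+\langle g,c\rangle)$. We also regard $\mathcal C$ as a subset of $G$. Write $|t|\in[0,d]$ for the cyclic distance to zero. With $I_\sigma=\{c_j^{\sigma_j}:j\le m\}$, put
$$h_\sigma(c,t)=1_{\{c\in I_\sigma\}}\,|t|/d.$$

An element $c\in\mathcal C\setminus I_\sigma$ shifts each fibre over $I_\sigma$ by at most $\epsilon d$. So it lies in $\mathsf{Stab}_\epsilon(h_\sigma)$.

An element $c\in I_\sigma$ shifts its own fibre by $d$. There it changes $h_\sigma$ by $\big|1-2|t|/d\big|$, which has mean at least $1/2$. For large $d$, therefore,
$$\mathsf{ee}(h_\sigma,c)\ge\tfrac12(2m)^{-1/p}\ge\frac{\log d}{4\sqrt d}>\alpha\epsilon.$$
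For $\sigma'\ne\sigma$, any $c\in I_{\sigma'}\setminus I_\sigma$ thus excludes $h_{\sigma'}$ from $\mathcal F(\mathsf{Stab}_\epsilon(h_\sigma),\alpha\epsilon)$.

The second condition follows from (F1) at the points $(c_j^1,d)$. Finally, $\log|G|=d\log(2d)$, so $m=(\log|G|)^{p/2-o(1)}$.

**(c)** Let $G=\mathcal X=\mathbb F_2\times\mathbb F_q^{k+1}$, and consider the elements
$$r_a=(1,a,a^3,\dots,a^{2k+1}),\qquad a\in\mathbb F_q.$$
No nonempty set of at most $2k+3$ of them sums to zero. Otherwise, by squaring, the power sums of the corresponding $a$ would vanish for all exponents $0,1,\dots,2k+2$. This contradicts the nonvanishing of the Vandermonde determinant.

Split the $r_a$ into $m=q/2$ pairs $(r_j^0,r_j^1)$, and let $S_\sigma=\{r_j^{\sigma_j}:j\le m\}$. Let $|x|_\sigma\in[0,\infty]$ be the word length with respect to $S_\sigma$, and put
$$h_\sigma(x)=\min(1,\epsilon|x|_\sigma).$$
Then $S_\sigma\subseteq\mathsf{Stab}_\epsilon(h_\sigma)$, so the density is at least $m/|G|=\lambda$. Moreover, $h_\sigma(r_a)$ equals $\epsilon$ if $r_a\in S_\sigma$, and equals $1$ otherwise.

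For $\sigma'\ne\sigma$, take $r\in S_\sigma\setminus S_{\sigma'}$. Then
$$\mathsf{ee}(h_{\sigma'},r)\ge h_{\sigma'}(r)-h_{\sigma'}(0)=1>\alpha\epsilon.$$
This proves the first condition. The second follows from (F1) at the points $r_j^1$. ∎

#### A.3.2 Proof of Theorem 5.2

Put $\tau=(\epsilon/7)^2$, $\gamma=\tau^3/8$ and $m=\lfloor e^{\gamma^2d/4}\rfloor$. By (F2), there are unit vectors $v_1,\dots,v_m$ with $|\langle v_i,v_j\rangle|\le\gamma$ for $i\ne j$. Define
$$h_\sigma(x)=\max\big(\{0\}\cup\{\langle x,v_i\rangle-\gamma:\sigma_i=1\}\big).$$
This function is $1$-Lipschitz, and $h_\sigma(v_i)=(1-\gamma)\sigma_i$. So (F1) proves part 2.

**Good transformations.** Fix $\sigma$. Call $g\in O(d)$ *$t$-good* if some permutation $\beta$ of the indices, preserving the labels $\sigma_i$, satisfies $\|gv_i-v_{\beta(i)}\|\le t$ for all $i$. Such a $g$ lies in $\mathsf{Stab}_t(h_\sigma)$, and the parameters $t$ add under composition.

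The reflection exchanging $v_i$ and $v_j$ moves any other $v_l$ by
$$2|\langle v_l,v_i-v_j\rangle|/\|v_i-v_j\|\le4\gamma.$$
It is therefore $4\gamma$-good when $\sigma_i=\sigma_j$.

**Types.** For a unit vector $x$, let $I(x)=\{i:|\langle x,v_i\rangle|>\tau\}$ and $s=|I(x)|$. The Gram matrix of these $s$ vectors has norm at most $1+s\gamma$. Hence $s\tau^2\le1+s\gamma$, and $s\le2/\tau^2$.

The *type* of $x$ is the multiset of pairs $(\sigma_i,\lfloor\langle x,v_i\rangle/\tau\rfloor)$ for $i\in I(x)$. The number of types is at most some $N$ depending only on $\epsilon$.

**Transitivity on each type.** Let $x$ and $y$ have the same type. A matching of their pairs extends to a permutation $\beta$ that is a product of at most $2/\tau^2$ label-preserving transpositions. The product $g$ of the corresponding reflections is $\tau$-good, with permutation $\beta$.

For every $i$ we have $|\langle x,v_i\rangle-\langle y,v_{\beta(i)}\rangle|\le2\tau$. Thus $u=gx-y$ satisfies $|\langle u,v_j\rangle|\le3\tau$ for all $j$.

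If $\|u\|\ge\sqrt\tau$, the reflection exchanging $gx$ and $y$ moves each $v_j$ by at most $6\sqrt\tau$. Otherwise, a plane rotation takes $gx$ to $y$ and moves every unit vector by at most $\sqrt\tau$. In both cases a $7\sqrt\tau$-good element takes $x$ to $y$, and $7\sqrt\tau=\epsilon$.

So the sphere is covered by $N$ closed sets $\mathsf{Stab}_\epsilon(h_\sigma)\cdot x$.

**The informed learner.** A learner given the stabilizer chooses such a cover and makes it disjoint. On each part it predicts a label observed in that part, if there is one. The target varies by at most $2\epsilon$ on each part. If the parts have probabilities $p_1,\dots,p_N$, the test point falls in an unobserved part with probability $\sum_ip_i(1-p_i)^n\le N/n$. This proves part 1. ∎

## B Examples

**Arbitrary functions on a finite group.** Let $\mathcal Z=G\times\{0,1\}$ with the discrete metric, so that every loss is $1$-Lipschitz and $N_t\le2$. By Corollary 4.3, any model that is $\epsilon$-invariant under a fraction $\lambda$ of $G$ has generalization gap
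$$\lesssim\epsilon+\sqrt{\frac{1/\lambda+\log^4|G|+\log(4/\delta)}n}.$$
The term $1/\lambda$ is needed even for a known subgroup of index $1/\lambda$. For $S_d$ and $\mathbb Z_2^d$, not knowing the symmetries adds only polynomially many samples in $d$.

**Product sets.** Let $G$ be a nontrivial finite group and $K\ge1$. Apply Section A.1.3, with $k=1$ and singleton cells, to word length. It gives one family of $\exp(O(K\log^2|G|))$ subsets of $G$ with the following property. Every symmetric set $S\ni e$ with $|S^2|\le K|S|$ satisfies $S\subseteq T\subseteq S^3$ for some $T$ in the family.
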